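# Conformal Prediction with Corrupted Labels under Feedback: Optimal Coverage with Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets calibrated on a stream whose labels are corrupted with an unknown probability that depends on privileged information. The covariates may drift arbitrarily and react to earlier outcomes. We determine when the clean labels can be covered at the nominal rate, and how accurately. If the weights and the conditional coverage probabilities are Hölder smooth of orders $a$ and $b$ in $d$ dimensions, the minimax coverage error after $T$ rounds is of order $T^{-r}$, where
$$r=\min\Big\{\frac12,\ \frac{a+b}{d+2\min(a,b)}\Big\}.$$
The bounds match up to a constant, except for a logarithm when $\max(a,b)=d/2$. The rate is attained by *defensive imputation*, a method that knows neither $a$ nor $b$ and uses $O(\log T)$ operations per round. The same rate is minimax for estimating the average of a label that is missing at random. Thus, under feedback, the parametric rate requires one function to have smoothness $d/2$ on its own, whereas for i.i.d. data the two orders add. Finally, for any model of weights and labels that contains the constants, we prove that vanishing coverage error is attainable if and only if a combinatorial dimension is finite at every scale.

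## 1 Introduction

Conformal prediction (Vovk et al., 2005a) turns any predictive model into sets that contain the label with a prescribed probability. It needs clean calibration labels. When some labels are missing or unreliable, the remaining ones are a biased sample, and calibrating on them alone can lead to undercoverage.

Feldman, Bates and Romano (2025) study this problem when the corruptions are explained by *privileged information* (PI), meaning features that are unavailable at prediction time. Re-weighting removes the bias if the corruption probabilities are known, and they ask what can be done otherwise. They give conditions under which inaccurate weights are harmless, propose imputing the corrupted labels, and combine the methods by taking a union of prediction sets. These are sufficient conditions on fitted models, for exchangeable data. They leave open what has to be known about the weights and the labels, and how small the coverage error can be.

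Exchangeability is also doubtful once a system is deployed. Consider a clinic that predicts outcomes for arriving patients. Follow-up is lost with a probability that depends on information recorded later, and referrals change in response to the outcomes seen so far. Online conformal prediction tolerates such feedback when every label is observed. With missing labels and unknown weights, it cannot even count its errors.

This combination has a real cost. Suppose the PI is three-dimensional and both the weights and the label probabilities are Lipschitz. For any covariate sequence fixed in advance, the coverage of a prediction rule can be estimated to within $T^{-1/2}$, up to logarithms. We show that when the covariates may react to the past, the best possible accuracy is $T^{-2/5}$.

### 1.1 Our contribution

First, we propose *defensive imputation* (`DI`). It chooses weights and imputations jointly so that their errors cancel, and it needs no accurate fitted model. On Hölder classes its coverage error is $O(T^{-r})$, with no loss for adapting to the smoothness (Theorem 1).

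Second, we prove a matching lower bound (Theorem 2), which is our main result. We construct a random stream whose observed data have *exactly* the law of a stream corrupted completely at random, although its clean labels are covered less often. The construction hides the confounding by feedback at all spatial scales. It implies that the gains of higher-order estimators for i.i.d. data do not carry over to adaptively collected data (Corollary 1).

Third, we characterize the models under which calibration is possible (Theorem 3). These models are closed under finite unions. Hence any finite number of competing assumptions can be combined with asymptotically exact coverage (Corollary 2).

### 1.2 Problem setup

Fix $\alpha\in(0,1)$, $K\ge2$, and a menu of nested prediction sets
$$\emptyset=C_0(x)\subseteq C_1(x)\subseteq\dots\subseteq C_K(x)=\mathcal Y .$$
For example, these may be the sublevel sets of a non-conformity score on a grid of thresholds. We assume the menu is nondegenerate: for some $x^\circ$ there are labels $y^{\rm in}\in C_1(x^\circ)$ and $y^{\rm out}\notin C_{K-1}(x^\circ)$.

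In round $t=1,\dots,T$, the method picks an index $k_t$ using its past observations and its own randomness. The stream generates features $X_t$, a clean label $Y_t$, PI $Z_t\in\mathcal Z$ (which may include $X_t$), and a corruption indicator $M_t$. The method outputs $C_{k_t}(X_t)$. It then sees $Z_t$ and $M_t$, and it sees $Y_t$ only if $M_t=0$.

Let $\mathcal G_t$ be generated by all variables of earlier rounds, the method's randomness so far, and $Z_t$. We assume that the PI explains the corruptions. That is, $M_t$ and $(X_t,Y_t)$ are independent given $\mathcal G_t$, and
$$\mathbb P(M_t=0\mid\mathcal G_t)=\frac1{w(Z_t)},\qquad \mathbb P\big(Y_t\in C_k(X_t)\mid\mathcal G_t\big)=f_k(Z_t)\quad(0<k<K).\tag{1}$$
The functions $w:\mathcal Z\to[1,\Lambda]$ and $f_k:\mathcal Z\to[0,1]$ are fixed and unknown, and $\Lambda>1$ is known. **Nothing is assumed about how $Z_t$ depends on the past.** A *model* is a set $\mathcal V$ of pairs $(w,f)$. A stream belongs to $\mathcal V$ if $(w,f_k)\in\mathcal V$ for all $0<k<K$.

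With $H_t=\mathbf 1\{Y_t\in C_{k_t}(X_t)\}$, the coverage error over all clean labels, seen or not, is
$$\mathrm{Err}=\Big|\frac1T\sum_{t=1}^T H_t-(1-\alpha)\Big| .$$

One can make Err small by alternating between $\emptyset$ and $\mathcal Y$, and a weak requirement excludes this. Call a round *trivial* if $k_t\in\{0,K\}$. Call a stream *null* if $w$ is constant and every $f_k\equiv1-\alpha$, so that every nontrivial set is already calibrated. A method is *informative* if, on every null stream, the expected number of trivial rounds is at most $T/2$. We study
$$\mathcal R_T(\mathcal V)=\inf_{\text{informative methods}}\ \sup_{\text{streams in }\mathcal V}\ \mathbb E\,\mathrm{Err}.$$

## 2 Background and related work

### 2.1 Conformal prediction with corrupted labels

Weighted conformal prediction (Tibshirani et al., 2019) and its privileged version (Feldman and Romano, 2024) are valid with the true weights. Lei and Candès (2021) bound the loss caused by estimated weights, and Wang and Goel (2026) learn clipped weights from a class of bounded complexity. Yang et al. (2024) obtain a bias bounded by the product of the weight error and the label-model error. These works assume independent or exchangeable calibration data.

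### 2.2 Online conformal prediction

Adaptive conformal inference (Gibbs and Candès, 2021) and quantile tracking (Angelopoulos et al., 2023) control Err on arbitrary fully labeled streams. Bastani et al. (2022) stress that long-run coverage alone admits trivial solutions. There are extensions to labels revealed with known probabilities (Wang et al., 2025), corrupted coverage indicators (Wang et al., 2026), and labels obtained by queries (Skalse et al., 2026). We use the word *feedback* for covariates that depend on earlier data, as in Fannjiang et al. (2022).

The closest method is that of Qiao et al. (2026). They feed a doubly robust pseudo-outcome into an online update, which removes the first-order effect of errors in the fitted models. We use the same kind of pseudo-outcome and choose its two ingredients differently. To our knowledge, neither the optimal rate nor a necessary and sufficient condition was known for this problem.

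### 2.3 Doubly robust estimation

The doubly robust estimator (Robins et al., 1994), fitted with rate-optimal regressions, has a bias bound with exponent $\frac a{2a+d}+\frac b{2b+d}$. For i.i.d. data this can be improved by higher-order influence functions (Robins et al., 2008). The parametric rate holds whenever $a+b>d/2$ and the covariate density is bounded above and below (Liu et al., 2017). Balakrishnan et al. (2023) and Gu et al. (2026) study optimality when smoothness is replaced by access to black-box learners. Our lower bound keeps the smoothness and removes only the independence. Lattimore (2023) proves a different cost of adaptive covariates, in linear and kernel regression.

## 3 Methods

We first describe `DI`, and then treat smooth models and arbitrary models in turn. All proofs are in Appendix A. The notation $\lesssim$ hides constants that depend only on $\alpha$, $\Lambda$ and the parameters $a,b,d,L$ of Section 3.2.

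### 3.1 Defensive imputation

Set $q_1=K/2$ and $\eta=K/\sqrt T$. Round $t$ has three steps.

1. Draw $U_t$ uniformly from $[0,1)$, and let $k_t$ be $\lfloor q_t+U_t\rfloor$ clipped to $\{0,\dots,K\}$.
2. If the round is trivial, $H_t$ is known, and we set $\hat H_t=H_t$. Otherwise read $Z_t$, choose forecasts $\bar w_t\in[0,\Lambda]$ and $\bar f_t\in[0,1]$ before reading $M_t$ or the label, and set
$$\hat H_t=\bar f_t+(1-M_t)\,\bar w_t\,(H_t-\bar f_t).$$
3. Update $q_{t+1}=q_t-\eta\big(\hat H_t-(1-\alpha)\big)$.

On nontrivial rounds, write
$$\theta_t=\big(w(Z_t)/\Lambda,\ f_{k_t}(Z_t)\big),\quad \bar\theta_t=(\bar w_t/\Lambda,\ \bar f_t),\quad e_t=\theta_t-\bar\theta_t,\quad \pi_t=1/w(Z_t).$$
Superscripts denote coordinates. The residual
$$R_t=\Big(\tfrac{1-(1-M_t)\bar w_t}{\Lambda},\ (1-M_t)(H_t-\bar f_t)\Big)\in[-1,1]^2$$
is observable. On trivial rounds set $e_t=R_t=0$. By (1),
$$\mathbb E[R_t\mid\mathcal G_t]=\pi_te_t,\qquad \mathbb E[H_t-\hat H_t\mid\mathcal G_t]=\Lambda\,\pi_te_t^1e_t^2 .\tag{2}$$

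We choose the forecasts so that $e_t$ is nearly orthogonal to a finite family of tests. This is defensive forecasting (Vovk et al., 2005b). The use of such orthogonality in place of propensity weights appears, for i.i.d. data, in Kim et al. (2022).

A *test* $\varphi$ is a sequence of affine maps $\varphi_t:[0,1]^2\to\{v\in\mathbb R^2:\|v\|_1\le1\}$. Each $\varphi_t$ is known when the forecast is made, and it is zero on trivial rounds. Each test has a *cost* $\beta_\varphi\ge1$, with $\sum_\varphi e^{-\beta_\varphi}\le1$. Put $\lambda_\varphi=\sqrt{\beta_\varphi/T}$ and
$$G_{\varphi,t}=\sum_{i\le t}\langle\varphi_i(\bar\theta_i),R_i\rangle,\qquad P_{\varphi,t}=\frac{\exp(-\beta_\varphi+\lambda_\varphi G_{\varphi,t})}{(\cosh\lambda_\varphi)^t},\qquad \Phi_t=\sum_\varphi P_{\varphi,t-1}\tanh(\lambda_\varphi)\,\varphi_t .$$
The forecast is the lexicographically smallest $\bar\theta_t\in[0,1]^2$ such that
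$$\langle\Phi_t(\bar\theta_t),\ \theta-\bar\theta_t\rangle\le0\quad\text{for all }\theta\in[0,1]^2.\tag{3}$$
The solutions are the fixed points of $\theta\mapsto\mathrm{Proj}_{[0,1]^2}(\theta+\Phi_t(\theta))$, so one exists by Brouwer's theorem.

We also measure efficiency. Define the randomized score $S_t=\min\{k:Y_t\in C_k(X_t)\}-U_t$, so that $H_t=\mathbf 1\{S_t\le q_t\}$. With the quantile loss $\ell(q,s)=\alpha(q-s)_++(1-\alpha)(s-q)_+$, let
$$\mathrm{Reg}=\frac1{KT}\max_{q\in[0,K]}\sum_t\big(\ell(q_t,S_t)-\ell(q,S_t)\big).$$
This compares `DI` with the best threshold chosen in hindsight from all the clean labels.

Below, a *multiplier* $g_t$ is either of the two sequences $1$ and $q_t/K$, set to zero on trivial rounds. Both take values in $[0,1]$. The standard basis of $\mathbb R^2$ is $\mathbf e_1,\mathbf e_2$.

### 3.2 Case 1: when the weights and the labels are smooth

Let $\mathcal Z=[0,1]^d$. For $s>0$, the norm $\|\cdot\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. For $s=0$ it is the sup norm. Given $a,b\ge0$ with $a+b>0$, and $L\ge\Lambda$, let
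$$\mathcal V_{a,b}=\{(w,f):\|w\|_{C^a}\le L,\ \|f\|_{C^b}\le L\},\qquad r=\min\Big\{\frac12,\frac{a+b}{d+2\min(a,b)}\Big\}.$$

#### 3.2.1 Multiscale tests

For $0\le j\le J^*=\lceil(\log_2T)/d\rceil$, let $\mathcal D_j$ consist of the functions
$$\chi(k,z)=\mathbf 1\{k=k'\}\,\mathbf 1\{z\in Q\}\,\big(2^j(z-z_Q)\big)^\nu .$$
Here $0<k'<K$, $Q$ is a cube in the dyadic partition of side $2^{-j}$, $z_Q$ is its lower corner, and $\nu$ is one of the $p$ multi-indices with $|\nu|\le\lfloor d/2\rfloor$. For each multiplier $g$ and all $c,c'\in\{1,2\}$, we use two kinds of tests:

- $g_t\,p^{-1}\sum_{\chi\in\mathcal D_j}\epsilon_\chi\,\chi(k_t,Z_t)\,\mathbf e_c$, for every $j$ and every sign vector $\epsilon$, at cost $|\mathcal D_j|+j+3$;
- $\pm g_t\,\bar\theta^{c'}\mathbf e_c$, at cost $4$.

The costs are admissible, since $4e^{-3}\sum_{j\ge0}e^{-j}+16e^{-4}<1$.

The sum over $\epsilon$ in $\Phi_t$ factors into a product of hyperbolic cosines, of which at most $p$ change per round. Also, (3) is an affine problem on a square. For fixed $d$, a round therefore takes $O(\log T)$ operations. None of this depends on $a$, $b$ or $L$.

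**Theorem 1.** *Let $K\le T$. On every stream in $\mathcal V_{a,b}$, `DI` with the multiscale tests satisfies*
$$\mathbb E\,\mathrm{Err}\lesssim(K/T)^r,\qquad \mathbb E\,\mathrm{Reg}\lesssim(K/T)^r,$$
*with an extra factor $\log T$ if $\max(a,b)=d/2$. For fixed $K$, it is informative for all large $T$.*

The cases $a=0$ and $b=0$ show that `DI` is doubly robust: either function may be arbitrary. When $a\ne b$ and both are below $d/2$, the exponent $r$ is strictly larger than the product exponent of Section 2.3.

#### 3.2.2 Can any method do better?

**Theorem 2.** *Every informative method has $\mathbb E\,\mathrm{Err}\gtrsim T^{-r}$ on some stream in $\mathcal V_{a,b}$, even if it sees $Z_t$ before choosing $k_t$. If $\max(a,b)<d/2$, there are moreover a null stream $\mathbb P_0$ and a stream $\mathbb P_1$ in $\mathcal V_{a,b}$ such that*
$$\frac1T\sum_t\mathbb P_0\big(Y_t\in C_{k_t}(X_t)\big)-\frac1T\sum_t\mathbb P_1\big(Y_t\in C_{k_t}(X_t)\big)\gtrsim T^{-r}.\tag{4}$$
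*Consequently, $\mathcal R_T(\mathcal V_{a,b})\asymp T^{-r}$ for fixed $K$ whenever $\max(a,b)\neq d/2$.*

By (4), the obstruction applies even to marginal coverage. A method either overcovers when the corruptions are harmless or undercovers on another stream.

The idea is to perturb the weights and the labels in each small cube by a common hidden sign. With independent samples, nearby outcomes become correlated, and higher-order estimators detect this. With feedback, the stream can move to a subcube whose own hidden perturbation cancels the evidence gathered so far. That subcube leaks evidence too, which is cancelled one scale further down, and so on.

Evidence grows like the square root of the time spent in a cube, so the cancellations fit inside a Hölder ball of any order below $d/2$. Keeping a signal at zero conditional mean is an idea familiar from feedback coding (Schalkwijk and Kailath, 1966) and insider trading (Kyle, 1985). Here it must be done by smooth functions that are fixed before the stream starts.

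#### 3.2.3 Is feedback responsible for the slower rate?

The comparison is clearest in the classical missing-data problem. Let $Y_t\in[0,1]$, replace the second equation in (1) by $\mathbb E[Y_t\mid\mathcal G_t]=f(Z_t)$, and estimate $\bar Y=T^{-1}\sum_tY_t$ after the last round.

**Corollary 1.** *The minimax expected absolute error for $\bar Y$ over streams in $\mathcal V_{a,b}$ is of order $T^{-r}$, up to a factor $\log T$ if $\max(a,b)=d/2$.*

For $a=b<d/2$, this is the first-order doubly robust rate $T^{-2a/(2a+d)}$, so no higher-order correction can improve it. The next statement, a simple form of double cross-fitting (Newey and Robins, 2018), shows that irregular covariates alone do not cause the loss.

**Proposition 1.** *Let $0<a,b\le1$. If $Z_1,\dots,Z_T$ are arbitrary but deterministic and the rounds are independent, then $\bar Y$ can be estimated with expected error $\lesssim(\log T)^{3/2}\,T^{-\min\{1/2,(a+b)/d\}}$.*

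Taking $a=b=1$ and $d=3$ gives the example in the introduction.

### 3.3 Case 2: when the model is arbitrary

A *$\gamma$-tree* of depth $D$ for $\mathcal V$ consists of points $z_v\in\mathcal Z$, indexed by binary strings $v$ of length less than $D$, and pairs $(w_\omega,f_\omega)\in\mathcal V$, indexed by the leaves $\omega\in\{0,1\}^D$. Whenever $v$ is the longest common prefix of distinct leaves $\omega,\omega'$, we require
$$|w_\omega(z_v)-w_{\omega'}(z_v)|\ge\gamma\quad\textbf{and}\quad|f_\omega(z_v)-f_{\omega'}(z_v)|\ge\gamma .$$
Let $\dim_\gamma(\mathcal V)$ be the supremum of the depths of such trees, with $\dim_\gamma(\emptyset)=-1$. It measures how long both functions can remain uncertain at the same points.

This is a real-valued variant of the mutual Littlestone dimension, which Hu and Peale (2023) introduced for comparative learning. Our variant lets the two functions move in opposite directions, and $\mathcal V$ need not be a product of two classes. We assume that the finitely valued maps in the proof below are measurable, which is automatic for countable $\mathcal Z$.

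**Theorem 3.** *Let $\mathcal V$ contain all constant pairs.*

1. *If $\gamma\le1$ and $D=\dim_\gamma(\mathcal V)<\infty$, then `DI` with suitable tests satisfies, on every stream in $\mathcal V$,*
$$\mathbb E\,\mathrm{Err},\ \mathbb E\,\mathrm{Reg}\ \lesssim\ \gamma+K\sqrt{\frac{(D+1)\log(KT/\gamma)}{T}}.$$
2. *If $\dim_\gamma(\mathcal V)=\infty$ for some $\gamma>0$, then $\inf_T\mathcal R_T(\mathcal V)>0$ for some $\alpha$.*

*Hence $\mathcal R_T(\mathcal V)\to0$ for every $\alpha$ if and only if $\dim_\gamma(\mathcal V)<\infty$ for every $\gamma>0$.*

Neither function has to be learnable. For example, suppose $w$ is constant on a given region, $f$ is constant on its complement, and both are arbitrary elsewhere. Any two leaves of a $\gamma$-tree then differ by $\gamma$ in one of the two constants, so the dimension is finite.

Conversely, a model that is easy for i.i.d. data can be impossible here. Let $w$ and $f$ be any nondecreasing functions of a scalar PI. Binary search on a common jump location gives trees of every depth.

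### 3.4 Multiply robust calibration

**Corollary 2.** *Suppose each of $\mathcal V_1,\dots,\mathcal V_n$ contains the constant pairs and admits vanishing minimax coverage error at every level $\alpha$. Then so does their union.*

The triply robust method of Feldman et al. (2025) is valid when one of three assumptions holds, but a union of prediction sets may overcover. By Corollary 2, one method can attain asymptotically exact coverage under any finite list of individually sufficient models, without knowing which one is true.

## 4 Discussion

We determined when corrupted labels permit calibration on a stream with feedback, and found the optimal rate for smooth models. Corollary 1 also applies to the average of a potential outcome when units are enrolled adaptively and the propensity score is unknown.

Our results are theoretical, and they rely on (1) and on bounded weights. A logarithmic gap remains at $\max(a,b)=d/2$, and we have not shown that the dependence on $K$ is optimal. The tests used for Theorem 3 are not computationally efficient in general. Finally, the covariates in our lower bound have no density. The rate under feedback with bounded conditional densities remains open.

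## References

- Alon, Livni, Malliaris and Moran (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- Angelopoulos, Candès and Tibshirani (2023). Conformal PID control for time series prediction. *NeurIPS*.
- Balakrishnan, Kennedy and Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bastani, Gupta, Jung, Noarov, Ramalingam and Roth (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.
- Ben-David, Pál and Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- Fannjiang, Bates, Angelopoulos, Listgarten and Jordan (2022). Conformal prediction under feedback covariate shift for biomolecular design. *PNAS*.
- Feldman, Bates and Romano (2025). Conformal prediction with corrupted labels: uncertain imputation and robust re-weighting. arXiv:2505.04733.
- Feldman and Romano (2024). Robust conformal prediction using privileged information. *NeurIPS*.
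- Gaillard and Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- Gibbs and Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gu, Yin, Cai and Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hu and Peale (2023). Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS*.
- Kim, Kern, Goldwasser, Kreuter and Reingold (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*.
- Kyle (1985). Continuous auctions and insider trading. *Econometrica*.
- Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Lei and Candès (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B*.
- Liu, Mukherjee, Newey and Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
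- Newey and Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Qiao, Lin, Ji, Wang and Yao (2026). Counterfactual online conformal prediction under adaptive logging. arXiv:2609.30811.
- Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Robins, Rotnitzky and Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- Schalkwijk and Kailath (1966). A coding scheme for additive noise channels with feedback. *IEEE Trans. Inf. Theory*.
- Skalse, Pona, Simeone and Paoletti (2026). Online conformal prediction beyond feedback. arXiv:2608.07139.
- Tibshirani, Barber, Candès and Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Vovk, Gammerman and Shafer (2005a). *Algorithmic Learning in a Random World*. Springer.
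- Vovk, Takemura and Shafer (2005b). Defensive forecasting. *AISTATS*.
- Wang and Goel (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.
- Wang, Zecchin and Simeone (2025). Mirror online conformal prediction with intermittent feedback. *IEEE Signal Processing Letters*.
- Wang, Zecchin and Simeone (2026). Online conformal prediction with corrupted feedback. arXiv:2605.20515.
- Yang, Kuchibhotla and Tchetgen Tchetgen (2024). Doubly robust calibration of prediction sets under covariate shift. *JRSS B*.

## A Theoretical results

### A.1 Analysis of defensive imputation

**Lemma 1.** *There is a random variable $\Gamma\ge1$ with $\mathbb E\Gamma\le5$ such that, for all tests simultaneously,*
$$D_\varphi:=\sum_t\pi_t\langle\varphi_t(\bar\theta_t),e_t\rangle\le\Gamma\sqrt{\beta_\varphi T}.$$

*Proof.* For $|x|\le1$, convexity gives $e^{\lambda x}\le\cosh\lambda+x\sinh\lambda$. Hence
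$$\sum_\varphi P_{\varphi,t}\le\sum_\varphi P_{\varphi,t-1}+\langle\Phi_t(\bar\theta_t),R_t\rangle .$$
By (2) and (3), the last term has nonpositive conditional mean. Therefore $\mathbb E\sum_\varphi P_{\varphi,T}\le1$.

Let $P'_\varphi=\exp\big(-\beta_\varphi+\lambda_\varphi(D_\varphi-G_{\varphi,T})-\lambda_\varphi^2T/2\big)$. The increments of $G_{\varphi,t}$ lie in $[-1,1]$, and $D_\varphi$ is the sum of their conditional means. Hoeffding's lemma thus gives $\mathbb EP'_\varphi\le e^{-\beta_\varphi}$. So $\Psi=\frac12\sum_\varphi(P_{\varphi,T}+P'_\varphi)$ has mean at most $1$.

Using $\cosh\lambda\le e^{\lambda^2/2}$ and $\lambda_\varphi^2T=\beta_\varphi$, we get
$$\exp\big(-\tfrac32\beta_\varphi+\tfrac12\lambda_\varphi D_\varphi\big)\le\sqrt{P_{\varphi,T}P'_\varphi}\le\Psi .$$
Since $\beta_\varphi\ge1$, the claim holds with $\Gamma=3+2\max(0,\log\Psi)$. ∎

**Lemma 2.** *Let $\mathfrak B=\max_g\big|\sum_tg_t\pi_te^1_te^2_t\big|$, with the maximum over the two multipliers. Then*
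$$\mathbb E\,\mathrm{Err},\ \mathbb E\,\mathrm{Reg}\lesssim T^{-1/2}+\mathbb E\mathfrak B/T .$$
*On a null stream, the expected fraction of trivial rounds is $\lesssim\sqrt{K\,\mathbb E\,\mathrm{Reg}}$.*

*Proof.* Write $\Delta_t=\hat H_t-(1-\alpha)$, so that $|\Delta_t|\le2\Lambda$. If $q_t<0$, then $k_t=0$ and $q_t$ increases. If $q_t>K$, then $k_t=K$ and $q_t$ decreases. Thus $q_t\in[-2\Lambda\eta,K+2\Lambda\eta]$ for all $t$, and
$$\Big|\sum_t\Delta_t\Big|=|q_{T+1}-q_1|/\eta\lesssim\sqrt T .$$
By (2) and the orthogonality of martingale increments, each multiplier satisfies
$$\mathbb E\Big|\sum_tg_t(H_t-\hat H_t)\Big|\lesssim\sqrt T+\mathbb E\mathfrak B.\tag{5}$$
Together these give the bound on Err.

Next, $H_t-(1-\alpha)$ is a subgradient of $\ell(\cdot,S_t)$ at $q_t$. For $q\in[0,K]$,
$$\sum_t\big(\ell(q_t,S_t)-\ell(q,S_t)\big)\le\sum_t\Delta_t(q_t-q)+\sum_t(H_t-\hat H_t)(q_t-q).$$
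Expanding $(q_{t+1}-q)^2$ and telescoping bounds the first sum by $K^2/(2\eta)+2\Lambda^2\eta T\lesssim K\sqrt T$. The second is at most $K\sum_g|\sum_tg_t(H_t-\hat H_t)|$. Now (5) gives the bound on Reg.

On a null stream, $S_t$ is independent of $q_t$. It is uniform on $(0,1]$ with probability $1-\alpha$, and uniform on $(K-1,K]$ otherwise. Given $q_t=q$, the probabilities of $k_t=0$ and $k_t=K$ are
$$p_-(q)=\min\{1,(1-q)_+\},\qquad p_+(q)=\min\{1,(q-K+1)_+\}.$$
The function $\mathcal L(q)=\mathbb E\,\ell(q,S_t)$ has derivative $\alpha p_+-(1-\alpha)p_-$. Therefore
$$\mathcal L(q)-\mathcal L(1)\ge\tfrac12\min(\alpha,1-\alpha)\,\big(p_-(q)+p_+(q)\big)^2 .$$
Put $q=q_t$, average over $t$, and apply Jensen's inequality. ∎

### A.2 The upper bound for smooth models

*Proof of Theorem 1.* We use chaining, as in online regression (Gaillard and Gerchinovitz, 2015). Put $s_1=a$ and $s_2=b$. We may assume that both are at most $\lfloor d/2\rfloor+1$, because lowering a larger order to this value does not change $r$. Let $V_c=\sum_t\pi_t(e^c_t)^2\le T$.

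We claim that if $s_c>0$, then for every $c'$, every multiplier $g$ and every $0\le J\le J^*$,
$$\Big|\sum_tg_t\pi_te_t^ce_t^{c'}\Big|\lesssim\Gamma\sqrt{KT}\sum_{j=0}^J2^{j(d/2-s_c)}+2^{-Js_c}\sqrt{TV_{c'}}.\tag{6}$$

View $\theta^c$ as a function of $(k,z)$. Let $\theta^c_{[j]}$ equal, on each dyadic cube $Q$ of side $2^{-j}$, its Taylor polynomial of degree $\lceil s_c\rceil-1$ at $z_Q$. Set $\theta^c_{[-1]}=0$. Then $\|\theta^c-\theta^c_{[j]}\|_\infty\lesssim2^{-js_c}$. By equivalence of norms on polynomials of bounded degree, $\theta^c_{[j]}-\theta^c_{[j-1]}$ is a combination of $\mathcal D_j$ with coefficients $O(2^{-js_c})$. Decompose
$$e^c=\big(\theta^c-\theta^c_{[J]}\big)+\sum_{j=0}^J\big(\theta^c_{[j]}-\theta^c_{[j-1]}\big)-\bar\theta^c ,$$
and bound the contribution of each part to the left side of (6).

- The first part gives the last term of (6), by the Cauchy–Schwarz inequality.
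- The $j$-th increment, multiplied by $g_t\mathbf e_{c'}$, is $O(2^{-js_c})$ times a convex combination of tests of cost $O(K2^{jd})$. The tests are closed under negation, so Lemma 1 bounds its contribution in absolute value by $O\big(\Gamma2^{-js_c}\sqrt{K2^{jd}T}\big)$.
- The part $\bar\theta^c$ corresponds to a test of cost $4$, and contributes $O(\Gamma\sqrt T)$.

This proves (6).

Now let $c$ index the smoother function and $c'$ the other one. Write $s=s_c$ and $s'=s_{c'}$. If $s\ge d/2$, take $J=J^*$ in (6). This gives $\mathfrak B\lesssim\Gamma\sqrt{KT}$, with an extra factor $\log T$ if $s=d/2$.

If $s<d/2$, take $J=\lfloor\log_2(T/K)/(d+2s')\rfloor$, so that $\sqrt{KT}\,2^{Jd/2}\asymp T2^{-Js'}$. For $s'>0$, apply (6) with both indices equal to $c'$ and with the multiplier $1$:
$$V_{c'}\lesssim\Gamma T2^{-2Js'}+2^{-Js'}\sqrt{TV_{c'}},\qquad\text{so}\qquad V_{c'}\lesssim\Gamma T2^{-2Js'} .$$
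The last bound is trivial for $s'=0$. Applying (6) to $(c,c')$ now gives
$$\mathfrak B\lesssim\Gamma T2^{-J(s+s')}\asymp\Gamma T(K/T)^r .$$
Lemma 2 yields both bounds. It also yields informativeness, since null streams belong to $\mathcal V_{a,b}$. ∎

### A.3 The lower bound for smooth models

*Proof of Theorem 2.* All streams below have $X_t=x^\circ$ and $Y_t\in\{y^{\rm in},y^{\rm out}\}$, so the $f_k$ all equal one function $f$. Let $O_t\in\{\mathrm{NA},y^{\rm in},y^{\rm out}\}$ be the observed label. Write $\mathcal O_t=\sigma(O_1,\dots,O_{t-1})$ and $w_0=(1+\Lambda)/2$.

**The bound $T^{-1/2}$.** Take the null stream with $w\equiv w_0$ and constant $Z_t$. Let $N_*$ count the rounds that are nontrivial and corrupted. Given the method's observations and randomness, $\sum_tH_t$ is a constant plus a $\mathrm{Binomial}(N_*,1-\alpha)$ variable. Its mean distance from any number is therefore $\gtrsim\sqrt{N_*}$. For an informative method,
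$$\mathbb E\sqrt{N_*}\ge\mathbb EN_*/\sqrt T\ge(1-1/w_0)\sqrt T/2 .$$
Hence $\mathbb E\,\mathrm{Err}\gtrsim T^{-1/2}$.

It remains to prove (4) when $s=\max(a,b)<d/2$. Write $s'=\min(a,b)$.

**Step 1: parameters.** Since $2s<d$, we can fix an integer $B\ge2$ so large that
$$m=B^d\quad\text{and}\quad\rho=\tfrac13(4B)^{-s}\qquad\text{satisfy}\qquad m\rho^2\ge2 .$$
Let $N=m^n$ be the largest power of $m$, with $n\ge0$, that is at most $T^{2s'/(d+2s')}$. Choose $2\lceil T/N\rceil$ cubes in $[0,1]^d$ with disjoint interiors and a common side $h\asymp(N/T)^{1/d}\asymp T^{-1/(d+2s')}$. For a small constant $\kappa>0$, put
$$\gamma_1=\kappa h^a,\qquad\gamma_2=\kappa h^b,\qquad\gamma=\max(\gamma_1,\gamma_2).$$
Then $\gamma^2N\lesssim\kappa^2$ and $\gamma_1\gamma_2\asymp\kappa^2T^{-r}$. In Steps 1–4 the hidden constants do not depend on $\kappa$.

For $|\xi|\le3/2$, define
$$W(\xi)=\frac{w_0}{1+\gamma_1\xi},\qquad F(\xi)=1-\alpha+\frac{\gamma_2\xi}{1+\gamma_1\xi}.$$
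A *round with parameter $\xi$* is clean with probability $1/W(\xi)$ and, independently, has label $y^{\rm in}$ with probability $F(\xi)$. Both $1/W$ and $F/W$ are affine in $\xi$. The law of the observed label therefore has the form
$$p_\xi(o)=p_0(o)\big(1+\xi v(o)\big),\qquad|v(o)|\lesssim\gamma.\tag{7}$$

**Step 2: a hidden process that leaves no trace.** Divide time into $\lceil T/N\rceil$ intervals of length $N$, which form level $0$. Rounds after $T$ are discarded at the end. Split each interval into $m$ equal children, and repeat down to level $n$, where the intervals are single rounds.

Each interval $I$ receives a hidden value $\Xi_I$ just before its first round $t$, with parents handled before children. Let $I$ have level $j$ and parent $I'$. At level $0$, regard the parent as active with $\Xi_{I'}=0$. Compute
$$\mu_I=\mathbb E[\Xi_{I'}\mid\mathcal O_t]$$
under the law of the process constructed so far.

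- If $I'$ is active and $|\mu_I|\le\rho^j$, call $I$ *active*. Using fresh randomness, draw a sign $\sigma_I$ with mean $-\mu_I/\rho^j$, and set $\Xi_I=\Xi_{I'}+\rho^j\sigma_I$.
- Otherwise call $I$ inactive, and set $\Xi_I=0$ and $\sigma_I=1$.

Round $t$ is then generated with parameter $\xi_t=\Xi_{\{t\}}$. Since $\rho\le1/3$, active intervals satisfy $1/2\le|\Xi_I|\le3/2$.

If $I$ starts at $t$, its activity is $\mathcal O_t$-measurable, and $\mathbb E[\Xi_I\mid\mathcal O_t]=0$ in both cases. In particular, $\mathbb E[\xi_t\mid\mathcal O_t]=0$. By (7),
$$O_1,O_2,\dots\ \text{ are i.i.d. with law }p_0.\tag{8}$$
The clean labels, however, are biased. Use the identity $\xi/(1+\gamma_1\xi)=\xi-\gamma_1\xi^2/(1+\gamma_1\xi)$, together with $0<1+\gamma_1\xi\le2$, to obtain
$$\mathbb E[F(\xi_t)\mid\mathcal O_t]\le1-\alpha-\frac{\gamma_1\gamma_2}8\,\mathbf 1\{t\text{ is active}\}.\tag{9}$$

**Step 3: most rounds are active.** For any interval $I'$ and any $t\in I'$, Bayes' rule with (7) and (8) gives
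$$\mathbb E[\Xi_{I'}\mid\mathcal O_{t+1}]-\mathbb E[\Xi_{I'}\mid\mathcal O_t]=v(O_t)\,\mathbb E[\Xi_{I'}\xi_t\mid\mathcal O_t].$$
This martingale starts at zero and has increments $O(\gamma)$. A child $I$ of $I'$ at level $j\ge1$ therefore satisfies
$$\mathbb E\mu_I^2\lesssim\gamma^2Nm^{-(j-1)}\lesssim\kappa^2m^{-j}.$$
By Chebyshev's inequality,
$$\mathbb P(|\mu_I|>\rho^j)\lesssim\kappa^2(m\rho^2)^{-j}\le\kappa^22^{-j}.$$
A round is inactive only if this event occurs for an interval that contains it. Summing over $j$ and taking $\kappa$ small gives
$$\mathbb P(t\text{ is inactive})\le1/4\quad\text{for every }t.\tag{10}$$

**Step 4: realizing the process by fixed smooth functions.** An *address* of level $j$ is a sequence $(I_0,u_0,\dots,I_j,u_j)$, where $I_0\supset\dots\supset I_j$ are intervals of levels $0,\dots,j$ and the $u_i$ are signs. We assign a cube to each address.

The addresses of level $0$ receive the cubes of Step 1. The *core* of a cube is the concentric cube of half its side. Divide the core into $(2B)^d\ge2m$ equal cubes, and give distinct ones to the $2m$ extensions of the address. The cubes of level $j$ then have disjoint interiors and side $h_j=h(4B)^{-j}$.

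Fix a smooth function with compact support in the open unit cube that equals $1$ on the core. Let $\psi_Q$ be its copy rescaled to the cube $Q$. A *key* $\varepsilon=(\varepsilon_I)$ assigns a sign to each interval. For the cube $Q$ with address $(I_0,u_0,\dots,I_j,u_j)$, set
$$x_Q=\sum_{i\le j}\rho^iu_i\varepsilon_{I_i},\qquad x_Q^-=\sum_{i<j}\rho^iu_i\varepsilon_{I_i},$$
and define
$$w_\varepsilon=w_0+\sum_Q\big(W(x_Q)-W(x_Q^-)\big)\psi_Q,\qquad f_\varepsilon=1-\alpha+\sum_Q\big(F(x_Q)-F(x_Q^-)\big)\psi_Q .$$

The level-$j$ terms of $w_\varepsilon$ have disjoint supports and coefficients $O(\gamma_1\rho^j)$. Their sum has $C^a$ norm $\lesssim\gamma_1\rho^jh_j^{-a}\le\kappa3^{-j}$. Hence $\|w_\varepsilon-w_0\|_{C^a}\lesssim\kappa$, and likewise $\|f_\varepsilon-(1-\alpha)\|_{C^b}\lesssim\kappa$. For small $\kappa$, every key therefore gives a pair in $\mathcal V_{a,b}$.

At the center of a level-$n$ cube $Q$, the two sums telescope, and $(w_\varepsilon,f_\varepsilon)=(W(x_Q),F(x_Q))$. At the origin, all bumps vanish, and the value is $(W(0),F(0))$.

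Now put $u_I=\sigma_I\varepsilon_I$. If $t$ is active, let $Z_t$ be the center of the level-$n$ cube addressed by the intervals containing $t$ and their signs $u_I$. Otherwise let $Z_t$ be the origin. In both cases,
$$w_\varepsilon(Z_t)=W(\xi_t),\qquad f_\varepsilon(Z_t)=F(\xi_t).$$
For a fixed key, the conditional law of round $t$ given all earlier and hidden variables thus depends only on $Z_t$. It is the law required by (1). So each key defines a stream in $\mathcal V_{a,b}$.

**Step 5: comparison with a null stream.** Draw the key uniformly, independently of the process of Step 2, and denote the resulting mixture by $\bar{\mathbb P}$. Then $u=(u_I)$ is uniform and independent of that entire process. Moreover, $Z_t=\zeta_t(u,O_1,\dots,O_{t-1})$ for a deterministic map $\zeta_t$.

Define $\mathbb P_0$ by generating every round with parameter $0$, drawing $u$ uniformly and independently, and setting $Z_t=\zeta_t(u,O_1,\dots,O_{t-1})$. This is a null stream. By (8), the vector $(u,O_1,\dots,O_T)$ has the same law under $\mathbb P_0$ and $\bar{\mathbb P}$.

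The index $k_t$ is a function of $u$, $O_1,\dots,O_{t-1}$ and the method's random seed, even if the method sees $Z_t$. Condition on these variables. On trivial rounds, $H_t$ is the same under both laws. On nontrivial rounds, its mean is $1-\alpha$ under $\mathbb P_0$ and $\mathbb E[F(\xi_t)\mid\mathcal O_t]$ under $\bar{\mathbb P}$. By (9), (10) and informativeness,
$$\frac1T\sum_t\big(\mathbb E_0H_t-\bar{\mathbb E}H_t\big)\ge\frac{\gamma_1\gamma_2}{8T}\sum_t\bar{\mathbb P}(t\text{ is nontrivial and active})\ge\frac{\gamma_1\gamma_2}{32}\gtrsim T^{-r}.$$
Some fixed key does at least as well as the average, which proves (4). On one of the two streams, the expected coverage differs from $1-\alpha$ by at least half of this gap. ∎

### A.4 Estimating the average label

*Proof of Corollary 1.* For the upper bound, run the forecaster with $K=2$, $k_t\equiv1$, $H_t=Y_t$ and the single multiplier $1$. Output $T^{-1}\sum_t\hat H_t$. Identity (2), Lemma 1, (5) and (6) use only $H_t\in[0,1]$, so the bound of Theorem 1 applies.

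For the lower bound, take $y^{\rm in}=1$, $y^{\rm out}=0$, $\alpha=1/2$ and $k_t\equiv1$ in Appendix A.3. The binomial argument gives $T^{-1/2}$ for any estimator. If $\max(a,b)<d/2$, every estimator has the same law under $\mathbb P_0$ and $\bar{\mathbb P}$, while $\mathbb E_0\bar Y-\bar{\mathbb E}\bar Y\gtrsim T^{-r}$. ∎

*Proof of Proposition 1.* We may assume that $T$ is large. Let $l=\lceil2\Lambda\log T\rceil$. Order the points along a $(1/d)$-Hölder space-filling curve, and cut the order into groups of size between $2l+1$ and $4l+2$. The diameters $\delta$ of the groups satisfy $\sum\delta^d\lesssim1$.

For each $t$, fix two disjoint lists of $l$ other rounds in its group. Let $\hat f_t$ be the first clean label in the first list, or $0$ if there is none. Let $\hat w_t$ be the position of the first clean round in the second list, or $l$ if there is none.

A list has no clean round with probability at most $T^{-2}$. Up to $O(T^{-2})$, therefore, $\mathbb E\hat f_t$ lies between the extremes of $f$ on the group. Comparison with geometric variables gives the same for $\mathbb E\hat w_t$ and $w$. By independence, $\hat Y_t=\hat f_t+(1-M_t)\hat w_t(Y_t-\hat f_t)$ satisfies
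$$|\mathbb E(\hat Y_t-Y_t)|=\frac{|\mathbb E\hat w_t-w(Z_t)|\,|\mathbb E\hat f_t-f(Z_t)|}{w(Z_t)}\lesssim\delta^{a+b}+T^{-2}.$$
By Jensen's inequality, the average bias is $\lesssim(l/T)^{\min\{1,(a+b)/d\}}$. The group sums of $\hat Y_t-Y_t$ are independent and $O(l^2)$. So $T^{-1}\sum_t(\hat Y_t-Y_t)$ has standard deviation $\lesssim l^{3/2}T^{-1/2}$. ∎

### A.5 Arbitrary models

*Proof of Theorem 3, part 1.* We adapt the expert construction of Ben-David et al. (2009). Partition $[1,\Lambda]\times[0,1]$ by a grid of side $\gamma$ into $O(\gamma^{-2})$ boxes, indexed by pairs of integers.

Given a nonempty $\mathcal U\subseteq\mathcal V$ and a point $z$, call a box *heavy* if the pairs in $\mathcal U$ whose value at $z$ lies in that box have the same $\gamma$-dimension as $\mathcal U$. Two heavy boxes cannot differ by at least $2$ in both indices. Otherwise their trees could be joined at the root $z$ into a deeper tree.

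Suppose two heavy boxes differ by at least $3$ in the first index. Their second indices then differ by at most $1$. Every heavy box differs from one of the two by at least $2$ in the first index, and hence by at most $1$ in the second. So all second indices are within $3$ of each other. If there are no such two boxes, all first indices are within $2$ of each other.

In either case, the heavy boxes lie in an axis-parallel strip of width $4\gamma$. Thus $(\mathcal U,z)$ determines *advice* $(c,y)\in\{1,2\}\times[0,1]$ such that, on every heavy box, coordinate $c$ of $(w/\Lambda,f)$ is within $2\gamma$ of $y$.

An *expert* is a list of at most $D$ pairs (round, box). It starts with $\mathcal U=\mathcal V$, and in round $t$ it gives the advice $(c_t,y_t)$ of $(\mathcal U,Z_t)$. After a listed round, it keeps only the pairs whose value at $Z_t$ lies in the listed box. If $\mathcal U$ becomes empty, it gives a fixed default advice.

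For each expert, each multiplier and each $0<k<K$, use the tests
$$\pm g_t\,\mathbf 1\{k_t=k\}\,(y_t-\bar\theta^{c_t})\,\mathbf e_{3-c_t}.$$
Give them a common cost $\beta$, equal to the logarithm of their number. Then $\beta\lesssim(D+1)\log(KT/\gamma)$.

For each $k$, consider the expert that lists exactly the rounds in which the box of $(w,f_k)(Z_t)$ is not heavy, together with that box. Each listed round lowers the dimension, and $\mathcal U$ always contains $(w,f_k)$. So the list has at most $D$ entries. In every other round with $k_t=k$, we have $|\theta_t^{c_t}-y_t|\le2\gamma$.

Write $e_t^{c_t}=(\theta_t^{c_t}-y_t)+(y_t-\bar\theta_t^{c_t})$. Lemma 1 holds for all tests at once, so it applies to these experts and gives
$$\mathfrak B\le2\gamma T+K\min(D,T)+K\Gamma\sqrt{\beta T}.$$
Lemma 2 gives the stated bound. If all the dimensions are finite, let $\gamma\to0$ sufficiently slowly with $T$. Both bounds then vanish, and `DI` is eventually informative by Lemma 2. ∎

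For the converse we use a standard Ramsey property of trees (see, e.g., Alon et al., 2019). A *subtree* of depth $D$ is a set of $2^D$ leaves whose longest common prefixes form a complete binary tree. A subtree of a $\gamma$-tree is a $\gamma$-tree.

**Lemma 3.** *Color either the leaves or the internal nodes of a complete binary tree of depth at least $nD$ with $n$ colors. Then some subtree of depth $D$ has all its leaves, respectively all its internal nodes, of one color.*

*Proof.* Let $D_i$ be the largest depth of a subtree of color $i$. For leaf colorings, set $D_i=-1$ if color $i$ is absent. At depth $0$, the sum $\sum_iD_i$ is at least $1-n$.

For a deeper tree, compare the vectors $(D_i)$ of its two halves. If they differ, their coordinatewise maximum has a sum strictly larger than the smaller of the two sums. If they agree, joining two subtrees at the root increases some $D_i$. By induction, $\sum_iD_i\ge nD+1-n$. Hence $\max_iD_i\ge D$. ∎

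**Lemma 4.** *If $\dim_\gamma(\mathcal V)=\infty$, there are points $(x_0,y_0)$ and $(x_1,y_1)$ in $[1,\Lambda]\times[0,1]$, with $x_0\ne x_1$ and $y_0\ne y_1$, that have the following property. For all $T$ and $\delta>0$, some $\gamma$-tree of depth $T$ satisfies*
$$\big\|(w_\omega,f_\omega)(z_{\omega_1\dots\omega_{t-1}})-(x_{\omega_t},y_{\omega_t})\big\|_\infty\le\delta\quad\text{for all }\omega\text{ and }t .$$

*Proof.* Partition the range into boxes of side $\delta$, and start with a very deep tree. In each half of the tree, color the leaves by the box of their value at the root point, and pass to a subtree of one color using Lemma 3. Repeat inside both halves. This produces arbitrarily deep trees in which the box of $(w_\omega,f_\omega)(z_v)$, for $v$ a prefix of $\omega$, depends only on $v$ and the next bit of $\omega$.

Now color each internal node by its ordered pair of boxes, and apply Lemma 3 again. We obtain a tree of depth $T$ in which the box depends only on the next bit. Take as the two points the root values of one leaf from each half. They are $\gamma$-separated in both coordinates.

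These points depend on $T$ and $\delta$. Let $T\to\infty$ and $\delta\to0$, and pass to a convergent subsequence. Since trees can be truncated, the limit points have the required property. ∎

*Proof of Theorem 3, part 2.* With the points of Lemma 4, set
$$1-\alpha=\frac{y_0/x_0+y_1/x_1}{1/x_0+1/x_1},\qquad\Delta=\frac{y_0+y_1}2-(1-\alpha).$$
The first expression averages two distinct numbers with unequal positive weights. Hence $\alpha\in(0,1)$ and $\Delta\neq0$.

Use two labels as in Appendix A.3, and fix $T$, $\delta$ and the corresponding tree. Each leaf $\omega$ defines a stream in $\mathcal V$, with functions $(w_\omega,f_\omega)$ and PI $Z_t=z_{\omega_1\dots\omega_{t-1}}$. The uniform mixture of these streams is within total variation $O(T\delta)$ of an idealized process, in which round $t$ has weight $x_{\omega_t}$ and label probability $y_{\omega_t}$. In the idealized process, the triples $(\omega_t,M_t,Y_t)$ are i.i.d.

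Next, define a null stream with $1/w\equiv(1/x_0+1/x_1)/2$ and $f\equiv1-\alpha$. Its observed label $O_t$ has the same law as in the idealized process. After round $t$, it draws $\omega_t$ from the idealized conditional law given $O_t$, and sets $Z_{t+1}=z_{\omega_1\dots\omega_t}$. The sequence $(\omega_t,O_t)_{t\le T}$ then has the same law in both processes, and so do the method's choices.

A nontrivial round is covered with conditional probability $1-\alpha$ on the null stream, and $1-\alpha+\Delta$ in the idealized process. For an informative method, the expected coverage rates therefore differ by at least $|\Delta|/2$. Letting $\delta\to0$ gives $\mathcal R_T(\mathcal V)\ge|\Delta|/4$ for every $T$. ∎

*Proof of Corollary 2.* By Theorem 3, every $\dim_\gamma(\mathcal V_i)$ is finite. Color each leaf of a $\gamma$-tree for the union by a model that contains its pair. By Lemma 3, the depth of the tree is less than $n\big(1+\max_i\dim_\gamma(\mathcal V_i)\big)$. Apply Theorem 3 to the union. ∎
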